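# A Turán Staircase for Learned Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned optimizers such as LODO store an approximate inverse Hessian in a compact parameterization. We determine how well such a parameterization can precondition. Fix the spectrum of an $n\times n$ positive-definite Hessian, let its eigenvectors vary, and ask for condition number at most $K$. Among semialgebraic families of positive-definite preconditioners, chosen continuously in the Hessian, the least dimension is exactly that of rounding the eigenvalues into clusters. Without continuity, the lower bound holds up to a factor in $K$ that depends only on the family. Over all Hessians of condition number $\kappa$, the optimum is a staircase with values $\kappa,\kappa^{1/2},\kappa^{1/3},\dots$ and steps at the Turán numbers. With high probability, LODO's randomly wired network with unrestricted real weights follows this staircase up to factors polynomial in $n$. For its default block size and width, the steps occur at depths asymptotic to $n/24,n/18,n/16,\dots$, and exact representation of every inverse Hessian begins at depth $(1+o(1))n/12$.

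## 1 Introduction

A preconditioned gradient method multiplies each gradient by a matrix $G$. On a quadratic with Hessian $H$, its convergence rate is set by the condition number of $GH$. A general symmetric $G$ has about $n^2/2$ entries, so practical optimizers use smaller families. Liao et al. (2023) proposed LODO, which learns $G$ as the Gram matrix of a deep linear network with small blocks and fixed random wiring. Their representability theorem bounds the probability that this network can imitate other sparse linear networks. It does not say which condition numbers the network can reach, or whether another architecture of the same size could do better.

We answer both questions. The benchmark turns out to be simple: divide the spectrum of $H$ into clusters, replace each cluster by one value, and invert. Rotations inside a cluster then cost nothing, and each pair of eigenvalues in different clusters costs one parameter.

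**Claims and Evidence.** We prove three results.

1. For every spectrum and target condition number, rounding has the least dimension among semialgebraic families with a continuous selection rule. Discontinuous rules gain at most a family-dependent factor in the condition number (Theorem 4.2).
2. The worst-case condition number is a step function of the parameter count (Corollary 4.3). For parameterizations of polynomial degree whose size is a constant fraction below a step, even the best weights gain only a factor polynomial in $n$ (Theorem 4.4).
3. With high probability over its wiring, LODO meets the optimal count up to $o(n^2)$ non-redundant weights, for all spectra at once. It loses at most a factor $3n^6$ in the condition number (Theorem 4.5).

The third result concerns the existence of real weights. We do not claim that training finds them.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 evaluates them in the settings of Liao et al. Sections 6 and 7 discuss and summarize. The longer proofs are in the appendices.

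## 2 Related Work

One line of work studies the expressiveness of sparse products. The closest result is the representability theorem of Liao et al. (2023), whose logarithmic overhead rests on a mixing conjecture. Kaleidoscope matrices (Dao et al., 2020) simulate low-depth linear circuits with logarithmic overhead, and designed meshes represent all unitary matrices with the minimum number of parameters (Reck et al., 1994). These results concern representation rather than the best condition number available below the dense parameter count.

A second line optimizes within one class of preconditioners, such as diagonal matrices (van der Sluis, 1969) or combinations of given matrices (Jambulapati et al., 2023). Our lower bounds range over the classes themselves. In this respect they resemble the nonlinear widths of DeVore et al. (1989) and the counting method of Warren (1968). We know of no earlier determination of this tradeoff for condition numbers.

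Several ingredients are borrowed. The dimension count for repeated eigenvalues goes back to von Neumann and Wigner (1929). Our lower bound combines orthogonal iteration, Schubert conditions given by inclusions (Gasharov and Reiner, 2002), and the symmetrization of Zykov (1949). The construction uses volume sampling (Avron and Boutsidis, 2013; Lyons, 2003), degenerations in the style of border rank (Bini et al., 1979), and the familiar link between routing networks and nonzero minors (Valiant, 1977). It also needs random switching networks, studied by Czumaj (2015). Our routing lemma follows the second-moment method used by Mironov (2026) and Mathur and Kerenidis (2026), and we claim no novelty for it.

## 3 How Preconditioners Are Measured

Let $n\ge2$. For positive-definite $G$ and $H$, let $\operatorname{cond}(GH)$ be the ratio of the largest eigenvalue of $GH$ to the smallest. We set it to $\infty$ if $G$ is not positive definite. After the best rescaling of $G$, the error matrix $I-GH$ has spectral radius $(\operatorname{cond}-1)/(\operatorname{cond}+1)$. We will repeatedly use
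$$\operatorname{cond}(GH)\le K\iff H\preceq M\preceq KH,\qquad M=\lambda_{\max}(GH)\,G^{-1}.\tag{1}$$

A *spectrum* is a list $0<\lambda_1\le\dots\le\lambda_n$. Put $\Lambda=\operatorname{diag}(\lambda)$ and $H_U=U\Lambda U^T$ for $U\in O(n)$. A random $U$ is always Haar distributed.

A *family* $\mathcal G$ is a nonempty semialgebraic set of positive-definite matrices. This covers anything built from real weights by finitely many arithmetic operations, roots and comparisons, and $s$ weights give $\dim\mathcal G\le s$. A *rule* assigns a member of $\mathcal G$ to each Hessian with the given spectrum.

The LODO network has block size $k\ge2$, width $\tilde n$ divisible by $k$, and depth $N$:
$$\tilde G(\theta)=B_NP_N\cdots B_1P_1,\qquad G(\theta)=\begin{pmatrix}I_n&0\end{pmatrix}\tilde G(\theta)^T\tilde G(\theta)\begin{pmatrix}I_n\\0\end{pmatrix}.$$
The $P_i$ are independent uniform permutation matrices. The $B_i$ are block diagonal with $k\times k$ blocks, whose entries form $\theta$. We omit the scalar learning rate, treat $k$ as fixed, and assume $n\le\tilde n\le2n$.

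**Lemma 3.1.** *For every wiring, a dense subset of the matrices $G(\theta)$ is the image of a polynomial map of degree at most $2N+2$ in $(k-1)\tilde nN+\tilde n$ variables. The positive-definite $G(\theta)$ therefore form a family of at most that dimension.*

*Proof.* Weights for which every $B_i$ has nonzero diagonal entries are dense. For these, write $B_N$ as a block-diagonal matrix with unit diagonal times a diagonal matrix. Move the diagonal factor through $P_N$, absorb it into $B_{N-1}$, and repeat. Each layer keeps $(k-1)\tilde n$ free entries, and one diagonal factor remains. Taking the closure of a semialgebraic set preserves its dimension. ∎

## 4 Theoretical Limits of Learned Preconditioners

### 4.1 The Parameter Count for a Given Spectrum

**Definition 4.1.** For $K\ge1$, a *$K$-clustering* of $\lambda$ divides $\{1,\dots,n\}$ into consecutive groups such that eigenvalues in the same group differ by a factor of at most $K$. Let $\tau(\lambda,K)$ be the least number of pairs separated by such a clustering. In terms of the group sizes $n_l$,
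$$\tau(\lambda,K)=\binom n2-\max\sum_l\binom{n_l}2 .$$

**Theorem 4.2.** *Let $\lambda$ be a spectrum and $K\ge1$.*

*(a) Some continuous rule into a family of dimension $\tau(\lambda,K)$ achieves $\operatorname{cond}(GH_U)\le K$ for every $U$.*

*(b) No continuous rule into a family of smaller dimension does so.*

*(c) For every family $\mathcal G$ and $p>0$ there is $C=C(\mathcal G,p)$, independent of $\lambda$ and $K$, with the following property. If $\dim\mathcal G<\tau(\lambda,K)$, then with probability at least $1-p$ over $U$,*
$$\inf_{G\in\mathcal G}\operatorname{cond}(GH_U)\ge K/C .$$

The proof is in Appendix A. The difficulty is that a good preconditioner need not have clustered eigenvalues. Its eigenvectors may overlap those of $H$ in a sliding band. We show that no such band has more degrees of freedom than the best block-diagonal pattern.

Part (b) applies to training. Fix the random seed, the noise sequence and the number of steps, and keep Adam's denominator offset positive. LODO's output on a quadratic is then continuous in $H$.

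The constant in (c) must depend on the family. For any one spectrum, a large finite set of preconditioners has dimension zero and achieves any $K>1$.

### 4.2 The Worst-Case Staircase

Let $t_r(n)$ be the Turán number, the largest number of pairs separated by a partition of $n$ elements into at most $r$ groups. Groups of nearly equal size attain it, and $t_r(n)=(1-1/r)n^2/2+O(r)$.

For $2\le r\le n$ and $\rho>1$, let $\lambda^{r,\rho}$ be the spectrum with values $1,\rho,\dots,\rho^{r-1}$ and multiplicities as equal as possible.

**Corollary 4.3.** *Let $1\le r<n$, $\kappa>1$ and $t_r(n)\le s<t_{r+1}(n)$. For every spectrum with $\lambda_n/\lambda_1\le\kappa$, some continuous rule into a family of dimension at most $s$ guarantees condition number at most $\kappa^{1/r}$. For one such spectrum, no rule of this kind guarantees less.*

*Proof.* The interval $[\lambda_1,\kappa\lambda_1]$ splits into $r$ intervals of ratio $\kappa^{1/r}$, so $\tau(\lambda,\kappa^{1/r})\le t_r(n)$. For $\rho=\kappa^{1/r}$ and $1\le K<\rho$, we have $\tau(\lambda^{r+1,\rho},K)=t_{r+1}(n)>s$. Apply Theorem 4.2. ∎

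For these worst-case spectra, the loss from dropping continuity is explicit.

**Theorem 4.4.** *Let $G$ be a polynomial map of degree at most $d$, where $d\ge1$, from $\mathbb R^s$ to the symmetric $n\times n$ matrices. Let $\lambda=\lambda^{r,\rho}$, and suppose $s+n\le(1-\delta)t_r(n)$ with $\delta>0$. Then with probability at least $1-2^{-t_r(n)}$ over $U$,*
$$\inf_\theta\operatorname{cond}(G(\theta)H_U)\ge\rho\,(nd)^{-36/\delta}.$$

The proof is in Appendix B.

### 4.3 Expressiveness of Random Wiring

By Lemma 3.1, the lower bounds of Theorem 4.2 apply to LODO whenever $(k-1)\tilde nN+\tilde n<\tau(\lambda,K)$. The next theorem matches this count.

**Theorem 4.5.** *There is a constant $C_k$ such that, for large $n$ and with probability at least $1-1/n$ over the wiring, the following hold. Put*
$$s_*=(k-1)\tilde nN-C_kn^{5/3}\log^3n .$$

*(a) For all $\lambda$ and $K$ with $\tau(\lambda,K)\le s_*$, and all $U$, some $\theta$ has $\operatorname{cond}(G(\theta)H_U)\le3n^6K$.*

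*(b) If $s_*\ge\binom n2$, every positive-definite $n\times n$ matrix equals $G(\theta)$ for some $\theta$.*

The proof is in Appendix C. Routing each multiplication to its operands would cost a logarithmic factor. Instead, we encode the data so that almost every chance meeting of two wires performs a useful multiplication in each direction.

**Corollary 4.6.** *Fix $\gamma>0$ and let $N=\lfloor\gamma n^2/(2(k-1)\tilde n)\rfloor$. For large $n$, with probability at least $1-1/n$, the following hold.*

*If $1-\frac1r<\gamma<1-\frac1{r+1}$ for an integer $r\ge1$, then for every $\kappa>1$,*
$$n^{-C_\gamma}\kappa^{1/r}\ \le\ \sup_{\operatorname{cond}(H)\le\kappa}\ \inf_\theta\ \operatorname{cond}(G(\theta)H)\ \le\ 3n^6\kappa^{1/r}.$$
*If $\gamma>1$, every inverse Hessian is represented exactly. If $\gamma<1$, this fails for every wiring.*

*Proof.* The positive statements follow from Theorem 4.5 and $\tau(\lambda,\kappa^{1/r})\le t_r(n)$. For the lower bound, apply Theorem 4.4 to the map of Lemma 3.1, with $r+1$ groups and $\rho=\kappa^{1/r}$. Passing to a dense subset does not change the infimum. Finally, $\gamma<1$ gives dimension less than $\binom{n+1}2$. ∎

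## 5 Examples with LODO

### 5.1 Noisy Quadratic Bowl

The quadratic task of Liao et al. has random eigenvectors and a geometric spectrum, proportional to $\lambda_i=\kappa^{(i-1)/(n-1)}$. For $K=\kappa^x$ with $0<x\le1$, a group holds at most $\lfloor x(n-1)\rfloor+1$ eigenvalues. By convexity, the best clustering fills as many groups as possible. Hence, for fixed $x$,
$$\tau(\lambda,\kappa^x)=\Big(1-\lfloor1/x\rfloor x^2-\big(1-x\lfloor1/x\rfloor\big)^2+o(1)\Big)\frac{n^2}2 .$$
Their values $n=100$ and $\kappa=1000$ give the following exact minima for continuous rules.

| Target $K$ | Best group sizes | Least dimension |
|---|---|---|
| 100 | 67, 33 | 2211 |
| 10 | 34, 34, 32 | 3332 |
| 2 | ten groups of 10 | 4500 |

Their network for this task has $(k-1)\tilde nN=9600$, so these bounds do not explain the residual error they observe.

### 5.2 The Default Architecture

With $k=4$ and $\tilde n\approx2n$, Corollary 4.6 gives the following picture. Each row holds for a fixed ratio $N/n$ strictly inside its range.

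| Depth $N$ | Best worst-case condition number |
|---|---|
| below $n/24$ | $\kappa\, n^{\pm O(1)}$ |
| $n/24$ to $n/18$ | $\kappa^{1/2}n^{\pm O(1)}$ |
| $n/18$ to $n/16$ | $\kappa^{1/3}n^{\pm O(1)}$ |
| ⋮ | ⋮ |
| above $n/12$ | exactly 1 |

## 6 Discussion

The results limit how far LODO's expressiveness can be improved. With fewer than $\lfloor n^2/4\rfloor$ dimensions, no continuous rule lowers the worst-case condition number at all. A guarantee for continuous training at logarithmic depth must therefore assume more about the Hessian than its condition number. On the other hand, random wiring is not the obstacle. Once redundant scalings are discounted, no semialgebraic architecture reaches any exponent of $\kappa$ with asymptotically fewer parameters.

There are three limitations. The constant in Theorem 4.2(c) comes from compactness, and we have a polynomial bound only for the spectra of Theorem 4.4. The weights in Theorem 4.5 can be very large. Finally, the condition number governs gradient descent with a fixed preconditioner, whereas Krylov methods can exploit clustered spectra and are not bounded by these results.

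## 7 Conclusion

For continuous rules, the dimension needed to precondition a given spectrum is the number of eigenvalue pairs separated by its best clustering. In the worst case this gives a staircase at the Turán numbers. LODO's random network reaches each step at the asymptotically optimal depth, up to polynomial factors in the condition number.

## Appendix A. Proof of the Parameter Count

### A.1 Dimension of a Band

For $S\subseteq\{1,\dots,n\}^2$, let $Z_S$ be the set of orthogonal matrices that vanish outside $S$. The empty set has dimension $-\infty$.

**Lemma A.1.** *Let $\lambda$ and $\mu$ be spectra, and let $S=\{(i,j):\lambda_j\le\mu_i\le K\lambda_j\}$. Then $\dim Z_S\le\binom n2-\tau(\lambda,K)$.*

*Proof.* We bound the dimension by a count of inversions, and then maximize that count.

**First part.** Let $Q\in Z_S$, and let $V_j$ be the span of its first $j$ columns. The flag $(V_j)$ determines $Q$ up to column signs. Call the last nonzero coordinate of a vector its *pivot*. The nonzero vectors of $V_j$ have exactly $j$ distinct pivots. These are therefore $\pi(1),\dots,\pi(j)$ for a single permutation $\pi$.

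A flag with this $\pi$ has a unique basis whose $j$th vector lies in $V_j$, has pivot $\pi(j)$ with entry 1, and vanishes at $\pi(1),\dots,\pi(j-1)$. The free entries correspond to pairs $j<l$ with $\pi(j)>\pi(l)$. So these flags form a set whose dimension is the number of inversions of $\pi$.

We claim that $\lambda_j\le\mu_{\pi(j)}\le K\lambda_j$. Vectors in $V_j$ are supported on $\{i:\mu_i\le K\lambda_j\}$, which gives the upper bound. If $\mu_i<\lambda_j$, then $Q_{il}=0$ for all $l\ge j$. Thus $e_i\in V_{j-1}$ and $i\ne\pi(j)$, which gives the lower bound.

Taking $y_j=\mu_{\pi(j)}$, we conclude that $\dim Z_S$ is at most the maximum of
$$\omega(y)=\#\{j<l:y_j\ge y_l\}\qquad\text{over }y\in\prod_j[\lambda_j,K\lambda_j].$$

**Second part.** Choose a maximizer with the fewest maximal runs of equal consecutive values. Suppose a run $A$ with value $u$ is immediately followed by a run $B$ with value $v<u$. Both values are allowed at every $j\in A\cup B$, because
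$$\lambda_j\le\lambda_{\max B}\le v<u\le K\lambda_{\min A}\le K\lambda_j .$$
Put
$$f(z)=\#\{j<\min A:y_j\ge z\}+\#\{l>\max B:y_l\le z\}.$$
Pairs with exactly one index in $A\cup B$ contribute $|A|f(u)+|B|f(v)$ to $\omega$. Give all of $A\cup B$ whichever of $u,v$ has the larger $f$. Every pair inside $A\cup B$ still counts, so $\omega$ does not decrease. The number of runs does decrease, a contradiction.

Hence $y$ is nondecreasing. Its runs form a $K$-clustering, and $\omega(y)$ counts the pairs inside runs. Thus $\omega(y)\le\binom n2-\tau(\lambda,K)$. ∎

### A.2 Proof of Theorem 4.2

**First part: rounding.** Take an optimal $K$-clustering. It does not separate equal eigenvalues. Otherwise two adjacent groups would share a value, and moving one copy from a smaller group to one at least as large would increase $\sum_l\binom{n_l}2$.

Let $\lambda_i'$ be the least eigenvalue in the group of $i$, and put $H'_U=U\Lambda'U^T$. Then $H'_U\preceq H_U\preceq KH'_U$. By interpolation, $(H'_U)^{-1}$ is a fixed polynomial in $H_U$, so it defines a continuous rule. Its image is an orbit of $O(n)$ with stabilizer $\prod_lO(n_l)$, and so has dimension $\tau(\lambda,K)$. This proves (a).

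**Second part: a small set of eigenbases.** We use three standard facts (van den Dries, 1998). Semialgebraic selections exist, semialgebraic maps do not increase dimension, and closure preserves dimension.

Choose semialgebraically an orthogonal matrix $O(G)$ that diagonalizes $G^{-1}$ with eigenvalues in nondecreasing order. Let $\mathcal O$ be the closure of $\{O(G):G\in\mathcal G\}$. It is compact and has dimension at most $\dim\mathcal G$.

Call $S$ *thin* if $\dim Z_S+\dim\mathcal G<\binom n2$, and define
$$X_\eta=\{OQ:\ O\in\mathcal O,\ Q\in O(n),\ |Q_{ij}|\le\eta\text{ outside some thin }S\}.$$
There are finitely many patterns $S$. By compactness, the compact sets $X_\eta$ decrease to $X_0$ as $\eta\downarrow0$. Since $\dim X_0<\binom n2$,
$$\Pr(U\in X_\eta)\to0\quad\text{as }\eta\to0.\tag{2}$$
These sets depend only on $\mathcal G$.

**Third part: arbitrary rules.** Suppose $\operatorname{cond}(GH_U)\le K/C$. By (1), some multiple $M$ of $G^{-1}$ satisfies
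$$\sqrt C\,H_U\preceq M\preceq(K/\sqrt C)H_U .$$
Let $\mu$ be its spectrum and put $Q=O(G)^TU$. Evaluate the first inequality on column $i$ of $O(G)$, and the second on column $j$ of $U$. This gives
$$\sqrt C\,\lambda_jQ_{ij}^2\le\mu_i,\qquad \mu_iQ_{ij}^2\le K\lambda_j/\sqrt C.\tag{3}$$
So $|Q_{ij}|\le C^{-1/4}$ outside the band of Lemma A.1. That band is thin when $\dim\mathcal G<\tau(\lambda,K)$. Hence $U\in X_{C^{-1/4}}$, and (2) proves (c).

**Fourth part: continuous rules.** Suppose a continuous rule achieves $K$ although $\dim\mathcal G<\tau(\lambda,K)$. There are finitely many eigenvalue ratios, so some $\rho>1$ has $\tau(\lambda,\rho^4K)=\tau(\lambda,K)$. By (1), we can rescale the inverse of the chosen preconditioner to a matrix $M=M_U$, continuous in $U$, with
$$\rho^2H_U\preceq M\preceq\rho^2KH_U .$$
Let $\Psi_t(U)$ be the Gram–Schmidt orthonormalization of the columns of $M_U^{-t}U$. This is continuous in $(t,U)$, and $\Psi_0$ is the identity. Each $\Psi_t$ therefore has degree one on both components of $O(n)$, and is surjective.

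Fix $U$, and let $V_j$ be the span of its first $j$ columns. Let $o_i$ be the columns of $O(G)$, so that $Mo_i=\mu_io_i$. Column $j$ of $\Psi_t(U)$ is a unit vector
$$q_j\in M^{-t}V_j\cap(M^{-t}V_{j-1})^\perp=M^{-t}V_j\cap M^tV_{j-1}^\perp .$$
Put $c=(1-1/\rho)^{1/2}$.

A unit vector $v\in V_j$ has $v^TMv\le\rho^2K\lambda_j$. By Markov's inequality, its component on eigenvalues at most $\rho^3K\lambda_j$ has norm at least $c$. Thus $\|M^{-t}v\|\ge c(\rho^3K\lambda_j)^{-t}$, while $|o_i^TM^{-t}v|\le\mu_i^{-t}$. It follows that
$$|o_i^Tq_j|\le\rho^{-t}/c\quad\text{if }\mu_i>\rho^4K\lambda_j .$$
Likewise, a unit vector $v\in V_{j-1}^\perp$ has $v^TM^{-1}v\le1/(\rho^2\lambda_j)$. Its component on eigenvalues at least $\rho\lambda_j$ has norm at least $c$. Thus $\|M^tv\|\ge c(\rho\lambda_j)^t$, and
$$|o_i^Tq_j|\le\rho^{-t}/c\quad\text{if }\mu_i<\lambda_j .$$
By Lemma A.1 with $\rho^4K$ in place of $K$, we have $\Psi_t(U)\in X_{\rho^{-t}/c}$ for every $U$. For large $t$, this contradicts surjectivity and (2), proving (b). ∎

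## Appendix B. Proof of the Quantitative Lower Bound

We prove Theorem 4.4 using the following form of Warren's bound (Warren, 1968; Goldberg and Jerrum, 1995). Any $m\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDm/v)^v$ sign patterns in $\{-,0,+\}^m$.

Put $\tau=t_r(n)$ and $\eta=(nd)^{-18/\delta}$. Call $U$ *served* if $\operatorname{cond}(G(\theta)H_U)\le\eta^2\rho$ for some $\theta$. Group the indices by the value of $\lambda_i$.

**First part.** Let $U$ be served, with $H_U\preceq M\preceq\eta^2\rho H_U$ as in (1). Write $M=O\operatorname{diag}(\mu)O^T$ with $\mu$ nondecreasing, and put $Q=O^TU$. The min-max principle gives $\lambda_i\le\mu_i\le\eta^2\rho\lambda_i$. In particular, $\mu$ takes different values on different groups. As in (3), for $i,j$ in different groups,
$$Q_{ij}^2\le\min\{\mu_i/\lambda_j,\ \eta^2\rho\lambda_j/\mu_i\}\le\eta^2 .$$
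Let $\Delta$ be diagonal with value $l/n$ on group $l$, and put $Y=O\Delta O^T$. Then
$$\|Y-U\Delta U^T\|_F=\|\Delta Q-Q\Delta\|_F\le n\eta .$$

**Second part.** By interpolation, $Y=\sum_{l<n}c_lG(\theta)^l$ for some $c\in\mathbb R^n$. The entries of $Y$ lie in $[-1,1]$ and are polynomials of degree at most $nd$ in $(\theta,c)$. Compare each entry with every multiple of $\eta$ in $[-1,1]$. There are between $n^2$ and $3n^2/\eta$ comparisons, so there are at most $(66n^3d/\eta)^{s+n}$ outcomes.

If served matrices $U$ and $U'$ have the same outcome, then $\|U\Delta U^T-U'\Delta U'^T\|_F\le3n\eta$. Distinct values of $\Delta$ differ by at least $1/n$. So every entry of $U'^TU$ between different groups has absolute value at most $3n^2\eta$.

**Third part.** Fix $U'$, and let $p$ be the probability of this last event. Factor a standard Gaussian matrix as $X=Q'R$, where $Q'$ is Haar and $R$ is upper triangular and independent of $Q'$. Markov's inequality gives $\Pr(\|R\|_F\le2n)\ge3/4$.

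Suppose $\|R\|_F\le2n$ and $Q'$ satisfies the entry bounds. Then $|X_{ij}|\le6n^4\eta$ whenever $i$ is in a later group than $j$. There are $\tau$ such independent entries, so $\frac34p\le(6n^4\eta)^\tau$.

Choose one $U'$ for each outcome. Since $s+n\le(1-\delta)\tau$, a union bound gives
$$\Pr(U\text{ is served})\le2\big(396\,n^7d\,\eta^\delta\big)^\tau\le2\cdot4^{-\tau}\le2^{-\tau}.\qquad∎$$

## Appendix C. Proof of the Representability Theorem

We first reduce the rounded inverse to a triangular matrix with $\tau$ free entries. We then show that random layers compute a dense tile with almost no wasted weights, and finally assemble the tiles. Implied constants may depend on $k$.

### C.1 A Triangular Preconditioner

**Lemma C.1.** *Fix a $K$-clustering of $\lambda$ and any $U$. There are a positive diagonal matrix $D$, a permutation matrix $\Pi$, and a block upper triangular matrix $T$ with identity blocks on the groups, such that $W=DT\Pi$ satisfies $\operatorname{cond}(W^TWH_U)\le2n^6K$.*

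*Proof.* Let $U_{S,j}$ be the submatrix of $U$ on rows $S$ and the first $j$ columns. By Cauchy–Binet, $\Pr(S_j=S)=\det(U_{S,j})^2$ defines a law on $j$-element sets. Lyons (2003, Theorem 6.2) proves that these laws increase stochastically when the column space increases. We may therefore couple them so that $S_1\subset\dots\subset S_n$.

Apply Cramer's rule and then Cauchy–Binet. There are $j$ choices of an omitted column, and each set of $j-1$ rows lies in $n-j+1$ sets $S$. Hence
$$\mathbb E\|U_{S_j,j}^{-1}\|_F^2\le\sum_{|S|=j}\|\operatorname{adj}U_{S,j}\|_F^2=j(n-j+1).$$
So for some $\Pi$, the leading $j\times j$ submatrices $A_j$ of $A=U^T\Pi^T$ are all invertible and satisfy $\sum_j\|A_j^{-1}\|_F^2\le n^3$.

Take the block factorization $A=RT$, with $R$ block lower triangular and $T$ of the stated form. If a group ends at $j$, its block row of $R^{-1}$ is the last block row of $A_j^{-1}$, padded with zeros. Thus $\|R^{-1}\|_F^2\le n^3$.

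If a group starts at $j+1$, its block column of $T^{-1}$ consists of $-A_j^{-1}A'$, an identity block and zeros, where $A'$ is a submatrix of $A$. Since $A$ is orthogonal, $\|R\|_F^2=\|T^{-1}\|_F^2\le n^3+n\le2n^3$.

Let $\Lambda'$ be the rounded spectrum as in Appendix A.2, and put $D=\Lambda'^{-1/2}$. Then
$$WH'_UW^T=EE^T,\qquad E=\Lambda'^{-1/2}R^{-1}\Lambda'^{1/2}.$$
This conjugation does not enlarge any entry of a block lower triangular matrix. So $\|E\|^2\|E^{-1}\|^2\le\|R^{-1}\|_F^2\|R\|_F^2\le2n^6$. Finally, $H'_U\preceq H_U\preceq KH'_U$. ∎

### C.2 Two Properties of the Wiring

A *stretch* is a sequence of consecutive layers.

**Lemma C.2.** *For large $n$, with probability at least $1-n^{-5}$, a given stretch of a suitable length $O(\log n)$ can realize every $\tilde n\times\tilde n$ permutation matrix.*

*Proof.* Let $\Gamma$ be the group generated by $h\ge\tilde n/3$ fixed disjoint transpositions lying inside blocks. Given the wiring, let $\nu$ be the law of $a_LP_L\cdots a_1P_1$ for independent uniform $a_i\in\Gamma$.

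In an irreducible unitary representation $\xi$ of dimension $d_\xi$, the average over $\Gamma$ is an orthogonal projection. Write its trace as $p_\xi d_\xi$. By Schur's lemma, a uniformly random conjugate of this projection has mean $p_\xi I$. Applying this layer by layer in Plancherel's formula gives
$$\mathbb E\Big[\tilde n!\sum_\sigma\nu(\sigma)^2\Big]=\sum_\xi d_\xi^2p_\xi^L .$$
The trivial representation contributes 1 and the sign representation contributes 0. For any other $\xi$, let $\tilde n-j$ be the larger of the first row and first column lengths of its diagram, so that $j\ge1$.

Roichman (1996) gives absolute constants $c>0$ and $0<q<1$ such that, for $\tilde n>4$,
$$|\chi_\xi(a)|/d_\xi\le\max\{1-j/\tilde n,\,q\}^{c\,|\operatorname{supp}a|}.$$
The maximum is at most $e^{-(1-q)j/\tilde n}$, and $|\operatorname{supp}a|$ is twice a $\mathrm{Bin}(h,1/2)$ variable. Averaging gives $p_\xi\le e^{-c'j}$ for an absolute $c'>0$. The sum of $d_\xi^2$ at a given $j$ is at most $2\binom{\tilde n}j^2j!\le2\tilde n^{2j}$. So some $L=O(\log n)$ makes the expectation at most $1+n^{-6}$.

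The quantity $\tilde n!\sum_\sigma\nu(\sigma)^2$ is at least 1. By Markov's inequality, it is below 2 with probability at least $1-n^{-6}$. In that case Cauchy–Schwarz shows that $\nu$ is supported on more than half of the symmetric group. The product of two such sets is the whole group, so $2L$ layers suffice. ∎

Now put
$$b=\lceil n^{2/3}\rceil,\qquad m=\lfloor\tilde n/b\rfloor,\qquad L=\left\lceil\frac{b+n^{1/3}\log^2n}{(k-1)m}\right\rceil=\frac{b^2}{(k-1)\tilde n}+O(\log^2n).$$
Let $\mathcal J=\{1,\dots,b\}$. Fix disjoint sets $\mathcal A_1,\dots,\mathcal A_b$ of $m$ wires each, with $j\in\mathcal A_j$. In a stretch with identity blocks, label each wire by its starting position. Two wires *meet* if they pass through a common block.

**Lemma C.3.** *For large $n$, a given stretch of $L$ layers has the following property with probability at least $1-n^{-5}$. For every $j$, the wires of $\mathcal A_j$ together meet at least $b$ distinct wires outside $\mathcal J$.*

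*Proof.* The layers induce independent uniform partitions of the labels into $k$-sets. Fix $j$. In each layer, go through the wires of $\mathcal A_j$. If a wire's block is not yet known, draw its $k-1$ partners one at a time. There are at most $(k-1)mL\le2b$ draws.

Call a draw *bad* if it lies in $\mathcal J\cup\mathcal A_j$ or repeats an earlier draw. Each draw is uniform over at least $\tilde n/2$ wires, of which at most $4b$ are bad. The number of bad draws is thus dominated by $\mathrm{Bin}(2b,8b/\tilde n)$, which has mean $O(n^{1/3})$. By Chernoff's bound, it exceeds $n^{1/3}\log n$ with probability at most $e^{-n^{1/3}}$.

A bad draw wastes itself and causes at most $k-1$ other draws to be skipped. So at least $(k-1)mL-kn^{1/3}\log n\ge b$ draws are good. Take a union bound over $j$. ∎

We will use only the first $O(n)$ layers. With probability at least $1-1/n$, both lemmas hold for all stretches of the stated lengths among these layers. Fix such a wiring.

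Call a matrix a *pair layer* if it acts separately on disjoint sets of one or two coordinates. Any pair layer can be realized in depth $O(\log n)$: route the pairs into blocks, apply the blocks, and route back. For odd $k$, two such rounds suffice.

### C.3 Computing a Dense Tile

**Lemma C.4.** *Take two disjoint sets of at most $b$ coordinates. Let $Y$ range over the $\tilde n\times\tilde n$ matrices supported on the rows in the first set and the columns in the second. A stretch of length*
$$\ell=\frac{b^2}{(k-1)\tilde n}+O(\log^3n)$$
*has weights $\theta_\varepsilon(Y)$, continuous in $Y$, whose product tends to $I+Y$ locally uniformly as $\varepsilon\downarrow0$.*

*Proof.* By enlarging the sets and routing, we may take the column set to be $\mathcal J$ and the row set to be $\mathcal I=\{b+1,\dots,2b\}$.

**First part: encoding.** We construct an invertible product $F$ of $O(\log^2n)$ pair layers with two properties.

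1. For $j\in\mathcal J$, the vector $Fe_j$ is the indicator of $\mathcal A_j$.
2. Any $b$ of the vectors $z_a=(F^{-1}e_a)_{\mathcal I}$ with $a\notin\mathcal J$ are linearly independent.

Spread coordinate $j$ through $\mathcal A_j$ by repeated doubling, using additions $x_{a'}\leftarrow x_{a'}+x_a$. This gives an invertible product $F_1$ of $O(\log n)$ pair layers with property 1. It never changes a coordinate in $\mathcal J$, so it maps the space of vectors vanishing on $\mathcal J$ onto itself.

Take a sorting network of depth $O(\log^2n)$ on the coordinates outside $\mathcal J$ (Batcher, 1968). Replace its comparators by variable $2\times2$ blocks, and call the product $F_2$. Suitable blocks make $F_2$ any permutation of those coordinates.

Any $b$ vectors $F_1^{-1}e_a$ with $a\notin\mathcal J$ are independent and vanish on $\mathcal J$. They have a nonzero $b\times b$ minor, and some such permutation moves its rows to $\mathcal I$. The corresponding minor of $F_2F_1^{-1}$ on rows $\mathcal I$ is therefore a nonzero polynomial in the blocks. Choose invertible blocks at which all these finitely many polynomials are nonzero. Then $F=F_1F_2^{-1}$ has both properties.

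**Second part: using the meetings.** Consider a stretch of $L$ layers. Let $X$ be supported on the ordered pairs of distinct wires that meet in it. For $j\in\mathcal J$, column $j$ of $(F^{-1}XF)_{\mathcal I\mathcal J}$ equals
$$\sum_a z_a\sum_{a'\in\mathcal A_j}X_{aa'} ,$$
where $z_a=(F^{-1}e_a)_{\mathcal I}$ for every wire $a$. By Lemma C.3 and property 2, this column can be any vector. Different $j$ use disjoint columns of $X$. We can therefore choose $X$ linearly in $Y$ so that $(F^{-1}XF)_{\mathcal I\mathcal J}=Y_{\mathcal I\mathcal J}$.

Start from identity blocks, and insert each $\varepsilon X_{aa'}$ in one block where $a$ and $a'$ meet. Follow the stretch by a routing that undoes its fixed permutation. The product is $I+\varepsilon X+O(\varepsilon^2)$.

**Third part: isolating the tile.** Let $D_\varepsilon$ be diagonal, with value $\varepsilon^{-1/2}$ on $\mathcal I$, value $\varepsilon^{1/2}$ on $\mathcal J$, and 1 elsewhere. Conjugation by $D_\varepsilon$ multiplies the $\mathcal I\times\mathcal J$ entries by $\varepsilon^{-1}$, and all others by at most $\varepsilon^{-1/2}$. Hence
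$$D_\varepsilon F^{-1}\big(I+\varepsilon X+O(\varepsilon^2)\big)FD_\varepsilon^{-1}=I+Y+O(\varepsilon^{1/2}),$$
locally uniformly in $Y$. The outer factors do not depend on $Y$ and need depth $O(\log^3n)$. ∎

### C.4 Proof of Theorem 4.5

**First part: assembly.** Let $W=DT\Pi$ have the form in Lemma C.1, for consecutive groups that separate $\tau$ pairs. The free entries of $T$ occupy a set $\Sigma$ of $\tau$ positions, closed under moving up or right. Cut the indices into $q=\lceil n/b\rceil$ intervals of length $b$, the last possibly shorter. This cuts $T$ into tiles.

At most $\tau/b^2$ full tiles lie inside $\Sigma$, and at most $q$ tiles above the diagonal are short. If a tile meets $\Sigma$, every tile strictly above it and strictly to its right lies inside $\Sigma$. Each antidiagonal of tiles thus contains at most one partly covered tile. In total, at most $\tau/b^2+3q$ off-diagonal tiles meet $\Sigma$.

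Write $T=T_0T_1$, where $T_0$ consists of the diagonal tiles of $T$. Then $T_1$ has identity diagonal tiles, and its off-diagonal tiles vanish wherever those of $T$ do. Apply $T_1$ one tile at a time by Lemma C.4, taking tile rows from top to bottom. In this order, every tile reads inputs that have not yet changed.

Apply all tiles of $T_0$ in parallel. Within a tile, perform $x_i\leftarrow x_i+T_{ij}x_j$ for $i<j$ in increasing order of $i+j$. Each $x_j$ is read before it changes, and operations with equal $i+j$ involve disjoint pairs. This takes at most $2b$ pair layers.

Including $\Pi$ and $D$, the total depth is at most
$$\Big(\frac\tau{b^2}+3q\Big)\ell+O(b\log n)=\frac{\tau}{(k-1)\tilde n}+O(n^{2/3}\log^3n).$$
This is at most $N$ when $\tau\le s_*$ and $C_k$ is large enough. Give any remaining layers identity blocks. They only permute the outputs, which does not affect $G$.

We have obtained weights, continuous in $(D,T)$, for which $G(\theta_\varepsilon)\to W^TW$ locally uniformly. Lemma C.1 and the continuity of the condition number now prove (a).

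**Second part: exactness.** Suppose $s_*\ge\binom n2$, and use singleton groups with $\Pi=I$. By Cholesky factorization, each positive-definite $Y$ equals $(DT)^TDT$, with $D$ and $T$ continuous in $Y$. The first part gives continuous maps $\Phi_\varepsilon(Y)=G(\theta_\varepsilon(Y))$ that tend locally uniformly to the identity.

Fix a target $Y_0$, and a closed ball of symmetric matrices centered at $Y_0$ inside the positive-definite cone. For small $\varepsilon$, the map $Y\mapsto Y_0+Y-\Phi_\varepsilon(Y)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, and at that point $G(\theta_\varepsilon(Y))=Y_0$. This proves (b). ∎
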